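# How Many Integer Variables Are Needed to Combine Equity and Utilitarianism?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hooker and Williams combine the maximin and utilitarian criteria in a social welfare function with a threshold $\Delta>0$. Assuming that utilities differ by at most $M>\Delta$, they give a sharp mixed integer/linear programming (MILP) model with one binary variable for each of $m$ groups. We determine how far the number of integer variables can be reduced. Our lower bounds apply to every mixed integer convex model, of any size and with any objective, that is fixed before the resource constraints are known and must select an allocation whose welfare is within $E$ of the optimum.

For $E=0$, the minimum is $m$ or $m-1$, according to an explicit condition on $M/\Delta$ and the group sizes. For every $E$, it is determined to within one variable by the size of a covering code. For $n$ individuals and fixed $M/\Delta$, the best tolerance attainable with $k\le n$ integer variables falls below $n\Delta(1-\Delta/M)$ by an amount of order $\Delta 2^{k/2}$ when $2^k\le n$, and of order $\Delta\sqrt{n(1+k-\log_2 n)}$ otherwise. For groups of arbitrary sizes, we give a formula for the minimum that is correct to within $O(\log m)$ variables, and is attained to this accuracy by a sharp MILP of polynomial size.

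## 1 Introduction

A planner who favours the worst off, but only while the sacrifice of others remains moderate, has a nonconvex objective. Hooker and Williams (2012) express this policy by a social welfare function in which everyone within $\Delta$ of the lowest utility is counted at that lowest level. They model it with one binary variable per group. Their model is sharp, so that its linear relaxation cannot be tightened, and it is intended as a reusable core to which resource constraints are later attached.

This leaves open the other main cost of the model. Does every group really need its own integer variable? Could one do better with general integers, nonlinear convex constraints, or a different objective that leads to the same decisions? How much can be saved by accepting a small loss of welfare?

In Section 2 we define a class of models that admits all of these devices. Section 3 settles the case in which no loss is allowed. Apart from the case of two equal groups, no model with only binary integer variables can use fewer than that of Hooker and Williams. General integers save exactly one variable when $M$ is at most a threshold slightly above $2\Delta$, and save nothing when it is larger.

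In Section 4 we show that approximate models are equivalent to covering codes, up to one integer variable. Section 5 uses this equivalence to find the value of $k$ integer variables in the $n$-person problem, up to a factor that depends only on $M/\Delta$. The answer is governed by discrepancy theory, and it changes form at $k=\log_2 n$. Section 6 treats groups of arbitrary sizes, with the proof in the Appendix. Section 7 gives numerical examples.

Later work on threshold welfare functions includes a leximax version (Chen and Hooker, 2022) and is surveyed by Chen and Hooker (2023). We know of no published lower bound on the number of integer variables they require. The closest general result is the midpoint lemma of Lubin et al. (2022), which uses a parity argument to bound the number of integer variables in an exact representation of a set. We adapt that argument in Section 3. Hildebrand et al. (2017) and Cevallos et al. (2018) bound the number of integer variables in formulations of combinatorial polytopes, under a restriction on size that we do not impose. Vielma and Nemhauser (2011) and Beach et al. (2022) save binary variables by encoding the pieces of a function logarithmically.

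Our main lower bound uses the Helly theorem of Doignon (1973), much as Baes et al. (2016) use lattice-free polyhedra to certify optimality in mixed integer convex minimisation. Basu and Oertel (2017) give another application of that theorem. We also rely on the discrepancy bounds of Spencer (1985) and Lovász et al. (1986), and on random coding ideas from rate–distortion theory (Shannon, 1959; Berger, 1971).

## 2 Problem and Basic Approach

There are $m\ge2$ groups of sizes $n_1\le\dots\le n_m$, with total population $N$. We fix $0<\Delta<M$ and write $\rho=\Delta/M$. The vector of per capita utilities lies in

$$U=\{u\in\mathbb R^m : u\ge0,\ u_j-u_i\le M \text{ for all } i,j\}.$$

The welfare function of Hooker and Williams is

$$
\begin{aligned}
W(u)&=(N-1)\Delta+Nu_{\min}+\sum_i n_i(u_i-u_{\min}-\Delta)^+\\
&=(N-1)\Delta+\sum_i n_i\max\{u_{\min},\,u_i-\Delta\}.
\end{aligned}\tag{1}
$$

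It is nondecreasing and satisfies $W(u+t\mathbf 1)=W(u)+Nt$. It is convex and piecewise linear on each region $U_j=\{u\in U:u_j=u_{\min}\}$.

Hooker and Williams show that the convex hull of its hypograph over $U$ is the hypograph of

$$\overline W(u)=(N-1)\Delta+\rho Nu_{\min}+(1-\rho)\sum_i n_iu_i .$$

We call an MILP *sharp* if its linear relaxation projects onto this hull. For $0\le t\le M$, the quantity $(1-\rho)t-(t-\Delta)^+$ lies between $0$ and $\Delta(1-\rho)$, and it vanishes at $t=0$. Hence

$$0\le \overline W-W\le (N-n_1)\Delta(1-\rho)\quad\text{on } U.\tag{2}$$

A *model with $k$ integer variables* is a convex set $\mathcal C\subseteq U\times\mathbb R\times\mathbb R^k$. Auxiliary continuous variables are allowed, since projecting them out preserves convexity. The model is *binary* if its last $k$ coordinates are confined to $[0,1]$. A *resource set* is a bounded set $P=\{u\in U:Au\le b\}$ with $A\ge0$ and $b\ge0$. Given $P$, the planner solves

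$$\max\{z:(u,z,y)\in\mathcal C,\ y\in\mathbb Z^k,\ u\in P\}.\tag{3}$$

For $E\ge0$, the model is *$E$-accurate* if, for every resource set $P$, problem (3) has an optimal solution and every optimal solution satisfies

$$W(u)\ge\max_P W-E.$$

We write $\kappa(E)$ for the least number of integer variables in an $E$-accurate model.

Let $G(u)$ be the largest $z$ that a model permits at $u$ with $y$ integral. We say that an MILP with bounded integer variables has *error at most $E$* if $W\le G\le W+E$ on $U$. Such an MILP is $E$-accurate, and all our constructions are of this kind. Our lower bounds assume only accuracy, so $G$ need not be numerically close to $W$.

**Lemma 1** *An $E$-accurate model can be replaced by one with the same number of integer variables that meets the accuracy requirement for every nonempty polytope $Q\subseteq U$. A binary model remains binary.*

*Proof.* Let $\mathcal C'$ consist of all $(u,z,y)$ with $u\in U$ such that $(u',z,y)\in\mathcal C$ for some $u'\le u$. This set is convex. Given $Q$, the set $P=U\cap(Q-\mathbb R^m_+)$ is a resource set containing $Q$. The values of $z$ attainable by $\mathcal C'$ on $Q$ are those attainable by $\mathcal C$ on $P$, so an optimum exists. If $(u,z,y)$ is optimal for the first problem, the corresponding $(u',z,y)$ is optimal for the second. Thus $W(u)\ge W(u')\ge\max_QW-E$. ∎

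In the lower bound proofs we assume that this replacement has been made. Taking $Q=\{u\}$ shows that $G(u)$ is then defined and attained throughout $U$. Moreover, $G$ attains its maximum on every nonempty polytope in $U$.

## 3 Exact Models

### 3.1 Mixed Integer Formulation

The model of Hooker and Williams consists of the constraints

$$
\begin{aligned}
&z\le (N-1)\Delta+\sum_i n_iv_i\\
&u_i-\Delta\le v_i\le u_i-\Delta\delta_i,\quad\text{all } i\\
&w\le v_i\le w+(M-\Delta)\delta_i,\quad\text{all } i\\
&u_i\ge0,\quad 0\le\delta_i\le1,\quad\text{all } i
\end{aligned}\tag{4}
$$

with every $\delta_i$ integral. They prove that it is sharp and that its feasible set projects onto the hypograph of $W$ over $U$. In particular, $\kappa(0)\le m$. When $M$ is moderate, only the differences between the $\delta_i$ need be integral.

**Theorem 1** *Suppose that $(N-n_1)(M-2\Delta)\le n_1\Delta$. Then (4) remains a correct and sharp formulation if integrality is required only of the $m-1$ quantities $y_i=\delta_i-\delta_1$, $i\ge2$.*

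*Proof.* The linear relaxation is unchanged. The only new solutions have $\delta=t\mathbf 1$ with $0<t<1$. They satisfy $u\in U$, because (4) implies $w\le u_i\le w+M$. Choose $j$ with $u_j=u_{\min}$. Then $w\le v_j\le u_{\min}-\Delta t$, and so $v_i\le u_{\min}+(M-2\Delta)t$ for all $i$. Therefore

$$\sum_i n_iv_i\le Nu_{\min}+t\big[(N-n_j)(M-2\Delta)-n_j\Delta\big].$$

The bracket is nonpositive, since $n_j/(N-n_j)\ge n_1/(N-n_1)$. It follows from (1) that $z\le W(u)$. ∎

### 3.2 Proof of Minimality

**Theorem 2** *If*

$$(N-n_1)\min\{\Delta,\,M-2\Delta\}>n_1\Delta,\tag{5}$$

*then $\kappa(0)=m$. Otherwise $\kappa(0)=m-1$. A $0$-accurate binary model needs $m$ variables unless $m=2$ and $n_1=n_2$.*

For $n\ge3$ individuals, condition (5) reads $M>\big(2+\frac1{n-1}\big)\Delta$.

*Proof.* If (5) fails, either Theorem 1 applies or $N\le2n_1$. In the latter case there are two equal groups, and the two-person model of Hooker and Williams, after an affine change of $z$, uses one binary variable. This gives the upper bounds. For the lower bounds, we first show that a $0$-accurate model respects the ordering given by $W$. We then exhibit allocations that must receive different integer vectors.

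*Part I.* We claim that

$$W(u)>W(u')\ \Longrightarrow\ G(u)>G(u').\tag{6}$$

If $u$ and $u'$ lie in the same $U_j$, convexity makes $u$ the only maximiser of $W$ on the segment joining them. It is therefore the only maximiser of $G$ there, and (6) follows. In general, choose $t\ge0$ with $W(u)>W(t\mathbf 1)>W(u')$, which is possible because $W(u')\ge W(0)$. Since $t\mathbf 1$ lies in every $U_j$, we can apply the first case twice.

*Part II.* Define

$$\sigma_t(u,u')=(1-t)W(u)+tW(u')-W\big((1-t)u+tu'\big).$$

This is unchanged when either argument is translated along $\mathbf 1$. Given finitely many allocations, we may therefore translate them upwards until they have a common welfare $W^*$. Label each with an integer vector $y$ at which its value of $G$ is attained.

Suppose that $\sigma_t(u,u')>0$ for two of them, with labels $y,y'$ and $0<t<1$. Then $(1-t)y+ty'$ is not integral. Otherwise the point $(1-t)u+tu'$ would have $G$-value at least $\min\{G(u),G(u')\}$ and welfare below $W^*$, contrary to (6). In particular $y\ne y'$, and if $t=\frac12$, the labels differ modulo 2.

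When $u$ and $u'$ have a common zero coordinate, $\sigma_{1/2}(u,u')$ is a weighted sum of midpoint gaps of the convex function $s\mapsto(s-\Delta)^+$. It is positive if, for some $i$, the numbers $u_i$ and $u_i'$ lie strictly on opposite sides of $\Delta$. This holds for every pair among the $2^{m-1}$ points

$$Mx,\qquad x\in\{0,1\}^m,\ x_1=0.$$

Their labels are thus distinct modulo 2, and $k\ge m-1$.

Now add the point $a=(\Delta+\epsilon,0,\dots,0)$, where $0<\epsilon\le M-\Delta$. The same reasoning gives $\sigma_{1/2}>0$ between $a$ and each earlier point except $b=(0,M,\dots,M)$. For this last pair, (1) gives

$$\lim_{\epsilon\to0}\sigma_{1/2}(b,a)=\tfrac12\big[(N-n_1)\min\{\Delta,M-2\Delta\}-n_1\Delta\big].$$

Under (5), a small $\epsilon$ therefore yields $2^{m-1}+1$ labels that are distinct modulo 2. Hence $k\ge m$.

Finally, whether or not (5) holds, $\sigma_t(b,a)=t\Delta(N-2n_1)$ for small $t>0$. If $N>2n_1$, the $2^{m-1}+1$ labels are therefore distinct, and a binary model has $k\ge m$. ∎

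## 4 Approximate Models

### 4.1 Mixed Integer Formulation

The vector $\delta$ in (4) says which groups are treated as well off. An approximate model can offer a restricted list of such vectors, and may include fractional ones. For $\delta\in[0,1]^m$ and $x\in\{0,1\}^m$, let

$$W_\delta(u)=(N-1)\Delta+\sum_i n_i\big[(1-\delta_i)u_{\min}+\delta_i(u_i-\Delta)\big],$$

$$d(x,\delta)=\sum_i n_i\big[\Delta\,\delta_i(1-x_i)+(M-\Delta)(1-\delta_i)x_i\big].$$

Then $W=\max_\delta W_\delta$. If $u\in U$ and $x$ indicates the groups with $u_i-u_{\min}>\Delta$, a termwise comparison gives

$$0\le W(u)-W_\delta(u)\le d(x,\delta).\tag{7}$$

The second inequality is an equality when $u=Mx+t\mathbf 1$ and $x\ne\mathbf 1$.

An *$E$-code* is a finite set of *words* $\delta\in[0,1]^m$ such that each $x\in\{0,1\}^m$ satisfies $d(x,\delta)\le E$ for some word. Let $K(E)$ be the least size of an $E$-code. Let $K'(E)$ be the same quantity with group 1 deleted. Extending each word by both $\delta_1=0$ and $\delta_1=1$ shows that

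$$K(E)\le2K'(E).\tag{8}$$

Given an $E$-code with at most $2^k$ words, list them as $\delta^a$ for $a\in\{0,1\}^k$, with repetitions if necessary. Consider the constraints

$$
\begin{aligned}
&z\le (N-1)\Delta+E+\sum_i n_i\big[(1-\delta^a_i)w+\delta^a_i(u_i-\Delta)\big]+NM\|y-a\|_1,\ \text{ all } a&&(a)\\
&z\le (N-1)\Delta+\rho Nw+(1-\rho)\sum_i n_iu_i&&(b)\\
&0\le w\le u_i\le w+M,\ \text{ all } i&&(c)
\end{aligned}\tag{9}
$$

with $y\in\{0,1\}^k$. For fixed $a$, the expression $\|y-a\|_1$ is affine on $[0,1]^k$.

**Theorem 3** *Model (9) is a sharp binary MILP with error at most $E$.*

*Proof.* Constraint (c) can be met exactly when $u\in U$, and $w=u_{\min}$ is then optimal. Any two functions $W_\delta$ differ by at most $NM$ on $U$, so the instance of (a) with $a=y$ implies the others. Thus

$$G=\min\big\{\overline W,\ E+\max_aW_{\delta^a}\big\},\tag{10}$$

and (2) and (7) give $W\le G\le W+E$. The projection of the linear relaxation is convex and contains the hypograph of $W$. By (b) and (c), it lies in the hypograph of $\overline W$. It therefore equals the convex hull. ∎

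### 4.2 Proof of Near Minimality

We now show that any accurate model yields a code, even if it has infinitely many feasible integer vectors. We use the theorem of Doignon (1973): if finitely many convex sets in $\mathbb R^k$ have no common integer point, then some $2^k$ or fewer of them have none.

**Lemma 2** *Let $Q$ be a polytope, and let $\Pi$ be the convex hull of finitely many points $(p^x,y^x)$, $x\in X$, with $y^x\in\mathbb Z^k$. If $\Pi$ does not meet $Q\times\mathbb Z^k$, then $X$ can be split into at most $2^k$ classes so that the convex hull of the points $p^x$ in each class misses $Q$.*

*Proof.* The set $L=\{y:(p,y)\in\Pi\text{ for some }p\in Q\}$ is a polytope without integer points. If it is empty, one class suffices. Otherwise, write it as a finite intersection of closed halfspaces. By Doignon's theorem, some $H_1,\dots,H_s$ among them, with $s\le2^k$, have no common integer point. Assign each $x$ to a class $j$ for which $y^x\notin H_j$. A convex combination $(p,y)$ of points in class $j$ has $y\notin H_j$. Hence $y\notin L$, and so $p\notin Q$. ∎

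**Theorem 4** *For every $E\ge0$,*

$$\lceil\log_2K'(E)\rceil\ \le\ \kappa(E)\ \le\ \lceil\log_2K(E)\rceil\ \le\ \lceil\log_2K'(E)\rceil+1 .$$

*Proof.* Theorem 3 and (8) give the last two inequalities. For the first, take an $E$-accurate model with $k$ integer variables, and fix $E'>E$. We divide a set of extreme allocations into $2^k$ classes, and then find one word for each class.

*Part I.* Let $X=\{x\in\{0,1\}^m:x_1=0\}$. For sufficiently large $W^*$, there are points $p^x=Mx+t_x\mathbf 1\in U_1$ with $W(p^x)=W^*$ for all $x\in X$, and

$$Q=\{u\in U_1:W(u)\le W^*-E'\}$$

is nonempty. The set $Q$ is a polytope, since it is bounded and $W$ is convex and piecewise linear on $U_1$.

Let $u^0$ maximise $G$ on $Q$, and let $\hat p^x$ maximise $G$ on the segment $[u^0,p^x]$. Because $W(u^0)<W(p^x)-E$, accuracy prevents $u^0$ from being a maximiser on this segment. Therefore

$$G(\hat p^x)>G(u^0)\quad\text{for all }x\in X.$$

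Let $y^x$ be an integer vector at which $G(\hat p^x)$ is attained. If a convex combination $(p,y)$ of the points $(\hat p^x,y^x)$ has $y$ integral, convexity of the model gives $G(p)>G(u^0)$, and so $p\notin Q$. Lemma 2 now splits $X$ into at most $2^k$ classes.

For each class $Y$, there is an affine function that is nonpositive on $Q$ and positive at every $\hat p^x$ with $x\in Y$. Since $\hat p^x$ lies between $u^0\in Q$ and $p^x$, this function is also positive at $p^x$. Thus the convex hull of $\{p^x:x\in Y\}$ misses $Q$.

*Part II.* Let $\mu$ be a probability distribution on a class $Y$, and put $p=\sum_x\mu_xp^x$. Then $p\in U_1\setminus Q$. Each $W_\delta$ is affine on $U_1$, so the equality case of (7) gives

$$W^*-E'<W(p)=\max_\delta\sum_x\mu_xW_\delta(p^x)=W^*-\min_\delta\sum_x\mu_xd(x,\delta).$$

The last sum is affine in each of $\mu$ and $\delta$. By the minimax theorem, a single $\delta\in[0,1]^m$ satisfies $d(x,\delta)\le E'$ for all $x\in Y$.

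Take one such word for each class and delete its first coordinate, which cannot increase $d$. This shows that $K'(E')\le2^k$. Since the words range over a compact set, letting $E'$ decrease to $E$ gives $K'(E)\le2^k$. ∎

**Corollary 1** *We have $\kappa(E)=0$ if and only if $E\ge(N-n_1)\Delta(1-\rho)$.*

*Proof.* Sufficiency follows from (2), using the linear program (9b)–(9c). Conversely, if $\kappa(E)=0$ then $K'(E)=1$. Let each $x_i$, $i\ge2$, equal 1 with probability $\rho$. The expected value of $d(x,\delta)$ on these coordinates is $(N-n_1)\Delta(1-\rho)$ for every word $\delta$, so $E$ is at least this large. ∎

Maximising $\overline W$ amounts to maximising $\sum_in_iu_i+\frac{N\Delta}{M-\Delta}u_{\min}$. Hooker and Williams set such weighted combinations aside because the multiplier is hard to interpret. With this particular multiplier, no convex model has a better worst-case guarantee for their criterion.

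## 5 Many-person Problem

We now suppose that there are $n$ individuals, so that $m=N=n$. Let

$$E_k=\inf\{E:\kappa(E)\le k\},\qquad \overline E=n\Delta(1-\rho),\qquad\gamma=\min\{\rho,1-\rho\}.$$

By Corollary 1, $\overline E$ exceeds the best tolerance of a convex model by only $\Delta(1-\rho)$. The difference $\overline E-E_k$ thus measures what $k$ integer variables can achieve. Define

$$
g(n,k)=\begin{cases}2^{k/2}&\text{if }2^k\le n,\\[2pt] \sqrt{n(1+k-\log_2n)}&\text{otherwise.}\end{cases}
$$

We need a standard rounding theorem, which follows from Spencer (1985) and the bound on linear discrepancy of Lovász et al. (1986). There is an absolute constant $c_0$ such that, for every $J\times n$ matrix $A$ with entries in $[-1,1]$ and every $p\in[0,1]^n$, some $x\in\{0,1\}^n$ satisfies

$$\|A(x-p)\|_\infty\le c_0\sqrt{s\log_2(2J/s)},\qquad s=\min\{J,n\}.\tag{11}$$

**Theorem 5** *For $n\ge2$ individuals and $0\le k\le n$,*

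$$\tfrac19\gamma^2M\,g(n,k)\ \le\ \overline E-E_k\ \le\ 2c_0M\,g(n,k).$$

*Proof.* Checking the cases $x_i=0$ and $x_i=1$ gives the identity

$$d(x,\delta)=\overline E-M\,a\cdot(x-\rho\mathbf 1),\qquad\text{where } a=\delta-(1-\rho)\mathbf 1.\tag{12}$$

*Part I.* We first prove the upper bound. If $\kappa(E)\le k$, Theorem 4 and (8) provide an $E$-code with $J=2^{k+1}$ words, allowing repetitions. Let $A$ have the corresponding vectors $a$ as rows, and apply (11) with $p=\rho\mathbf 1$. The square root in (11) is at most $2g(n,k)$ in each of the cases $J\le n$, $\ 2^k\le n<J$ and $n<2^k$. By (12), the resulting $x$ has $d(x,\delta)\ge\overline E-2c_0Mg(n,k)$ for every word. Hence $E$ is at least this large.

*Part II.* For the lower bound we adapt the Hadamard and random matrices that are the usual examples of large discrepancy. The case $k=0$ follows from Corollary 1, so let $k\ge1$. We use words $\delta=(1-\rho)\mathbf 1+\gamma h$ with $h\in\{-1,0,1\}^n$, which lie in $[0,1]^n$. Write $\xi=x-\rho\mathbf 1$, so that $|\xi_i|\ge\gamma$. By (12) and Theorem 3, it suffices to find at most $2^k$ vectors $h$ such that every $x$ satisfies $h\cdot\xi\ge\gamma g(n,k)/9$ for one of them.

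Suppose first that $k<\log_2n+4$. Let $t$ be the largest power of two not exceeding $\min\{n,2^{k-1}\}$. Then $t\ge\frac12\min\{n,2^k\}\ge g(n,k)^2/10$. Take the rows of a Hadamard matrix of order $t$ and their negatives, padded with zeros. By orthogonality, the sum of $(h\cdot\xi)^2$ over the $t$ rows is $t\sum_{i\le t}\xi_i^2\ge t^2\gamma^2$. Some signed row therefore has $h\cdot\xi\ge\gamma\sqrt t$, as required.

Otherwise let $\ell=\lfloor(k-\log_2n)/4\rfloor$. Then $1\le\ell\le n$ and $g(n,k)^2\le9n\ell$. Split the coordinates into $\ell$ blocks, each of size at least $n/(2\ell)$, and choose $h\in\{-1,1\}^n$ uniformly.

The contribution $S$ of a block to $h\cdot\xi$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $S\ge\frac12(\mathbb ES^2)^{1/2}$ with probability at least $3/32>1/16$. The blocks are independent, so with probability at least $16^{-\ell}$,

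$$h\cdot\xi\ge\gamma\sqrt{n\ell/8}\ge\gamma g(n,k)/9.$$

Draw $n16^\ell\le2^k$ vectors independently. The probability that some $x$ is served by none of them is at most $2^ne^{-n}<1$. A suitable choice therefore exists. ∎

For fixed $\Delta$ and $M$, a bounded number of integer variables thus improves the guarantee by only a bounded amount, although $\overline E$ grows linearly with $n$. An improvement of order $\sqrt n$ takes $\log_2n\pm O(1)$ variables. Removing a fixed fraction of $\overline E$ takes $\Omega(n)$.

## 6 Groups of Arbitrary Sizes

When many integer variables are needed, their number can be given more precisely, and for any group sizes. Put $r(0)=0$ and

$$r(s)=\log_2\frac{2-2^{-s\Delta}-2^{-s(M-\Delta)}}{1-2^{-sM}}\quad(s>0),\qquad R(E)=\sup_{\lambda\ge0}\Big\{\sum_ir(\lambda n_i)-\lambda E\Big\}.$$

The multiplier $\lambda$ is a price for error, and $r(\lambda n_i)\in[0,1]$ can be read as the fraction of a variable devoted to group $i$.

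**Theorem 6** *For all group sizes, all $0<\Delta<M$ and all $E\ge0$,*

$$R(E)-1\ \le\ \kappa(E)\ \le\ R(E)+4\log_2m+7.$$

*The upper bound is met by a sharp binary MILP with error at most $E$ and $O(m^3\log m)$ variables and constraints. The implied constant is absolute.*

The proof is in the Appendix. It follows that unlimited size, nonlinear convex constraints, general integers and a change of objective together save only $O(\log m)$ integer variables over a binary MILP of polynomial size.

The logarithmic term cannot be removed. To see this, write $r(s)=\log_2(1+\chi)$, $a=s\Delta\ln2$ and $b=s(M-\Delta)\ln2$. Then

$$\frac1\chi=\frac12\Big(\coth\frac a2+\coth\frac b2\Big)\ge\max\Big\{1,\ \frac1a+\frac1b\Big\},$$

so $0<\chi\le1$ and $\chi\le s\Delta(1-\rho)\ln2$. Take $n$ individuals and $E=(1-n^{-1/2})\overline E$. Since $\ln(1+\chi)\le\chi-\chi^2/4$ on $[0,1]$, we get

$$\big(nr(s)-sE\big)\ln2\le\sqrt n\,\chi-n\chi^2/4\le1.$$

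Thus $R(E)<2$. Yet for fixed $\rho$, Theorem 5 gives $\kappa(E)\ge\log_2n-O(1)$.

## 7 Applications

The health care example of Hooker and Williams has 33 groups and 892 patients, and its smallest group has one member. Its utilities lie between 0.3 and 16 quality adjusted life years, so we may take $M=15.7$. Condition (5) then holds exactly when $\Delta<15.7\cdot891/1783\approx7.846$. Below this value, an exact reusable model needs all 33 integer variables. For larger $\Delta<M$, it needs 32. These statements concern the core model. A formulation written for one particular list of treatments may exploit that list.

For an example of approximation, take $n$ individuals and $M=2\Delta$. Then $d(x,\delta)=\Delta\|x-\delta\|_1$, and

$$R(E)=n\big[1-H(E/n\Delta)\big]\qquad(0\le E\le n\Delta/2),$$

where $H$ is the binary entropy function. For large $n$, the best model with $n/2$ integer variables has a tolerance of about 22% of $\overline E$. Relaxing half of the binary variables in (4) can instead overstate welfare by 50% of $\overline E$. This happens when the relaxed individuals have $u_i=\Delta$ and the rest have $u_i=0$.

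Perfect codes (see Cohen et al., 1997) give exact values in this setting. Take $n=23$ and $E=3\Delta$. The Golay code has $2^{12}$ words and covering radius 3, so $K(E)\le2^{12}$. Conversely, the points of $\{0,1\}^{22}$ covered by one word, even a fractional one, have pairwise Hamming distance at most 6. Kleitman (1966) proved that a subset of $\{0,1\}^\ell$ of diameter at most $2t<\ell$ has at most $\sum_{i\le t}\binom\ell i$ elements. Here this is $1794<2^{11}$, so $K'(E)>2^{11}$. Theorem 4 gives $\kappa(3\Delta)=12$, compared with $\kappa(0)=22$.

## 8 Conclusions

When exact decisions are required and $M$ is large, the model of Hooker and Williams has the fewest possible integer variables, except in the case of two equal groups. When some loss of welfare is acceptable, covering codes give models that are optimal to within one integer variable, and these models can be kept sharp.

Two questions remain open:

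(i) The bounds of Theorem 5 differ by a factor that depends on $M/\Delta$. What is the correct dependence on this ratio?

(ii) The polynomial-size models of Theorem 6 come from a probabilistic argument. Can explicit codes achieve the same bound?

We have counted integer variables and have made no claim about solution times. Whether models built from codes are solved faster in practice is a matter for experiment.

## Appendix

*Proof of Theorem 6.* Write $R=R(E)$. For $s>0$, let

$$\alpha=2^{-s\Delta},\qquad\beta=2^{-s(M-\Delta)},\qquad q(s)=\frac{1-\beta}{2-\alpha-\beta},$$

and put $q(0)=1-\rho$. Direct calculation gives

$$q+(1-q)\beta=q\alpha+(1-q)=\frac{1-\alpha\beta}{2-\alpha-\beta}=2^{-r(s)}.\tag{13}$$

Since $0\le r\le1$, we have $0\le R\le m$.

*Part I. The lower bound.* Fix $\lambda>0$, and choose the $x_i$ independently with $\Pr(x_i=0)=q(\lambda n_i)$. For any word $\delta$, the expectation of $2^{-\lambda d(x,\delta)}$ is a product of $m$ factors. The $i$th factor is convex in $\delta_i$, and by (13) it equals $2^{-r(\lambda n_i)}$ at both $\delta_i=0$ and $\delta_i=1$. Markov's inequality gives

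$$\Pr\big(d(x,\delta)\le E\big)\le2^{\lambda E-\sum_ir(\lambda n_i)}.$$

The words of an $E$-code cover every $x$, so $K(E)\ge2^R$. Theorem 4 and (8) now give $\kappa(E)\ge R-1$.

*Part II. A random word.* Say that $\delta\in\{0,1\}^m$ is *near* $x$ if changing at most one coordinate of $\delta$ makes $d(x,\delta)\le E$. We construct a single distribution of words that is sufficiently likely to be near any given $x$.

Let $\mu_\lambda$ be the product distribution on $\{0,1\}^m$ with $\Pr(\delta_i=1)=q(\lambda n_i)$. Fix $x$. By (13),

$$\nu_\lambda(\delta)=\mu_\lambda(\delta)\,2^{\sum_ir(\lambda n_i)-\lambda d(x,\delta)}$$

is also a product probability distribution. The definition of $R$ implies that

$$\mu_\lambda(\delta)\ge2^{-R}\nu_\lambda(\delta)\qquad\text{if }\lambda=0\text{ or }d(x,\delta)\ge E.\tag{14}$$

Under $\nu_\lambda$, the probability that $\delta_i\ne x_i$ is $\pi_{x_i}(\lambda n_i)$, where

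$$\pi_0(s)=\frac{\omega^{1-\rho}-1}{\omega-1},\qquad\pi_1(s)=\frac{\omega^{\rho}-1}{\omega-1},\qquad\omega=2^{sM}.$$

These are slopes of chords of strictly concave functions of $\omega$. They decrease continuously to zero from $\pi_0(0)=1-\rho$ and $\pi_1(0)=\rho$.

Let $L$ be a power of two with $m^2\le L<2m^2$. Define $0=\lambda_0<\dots<\lambda_L=\infty$ by

$$\sum_i\big[\pi_0(\lambda_jn_i)+\pi_1(\lambda_jn_i)\big]=m(1-j/L).$$

These numbers do not depend on $x$. Take independent uniform variables $\tau_i\in[0,1]$, and let $\delta^j$ differ from $x$ in coordinate $i$ exactly when $\tau_i<\pi_{x_i}(\lambda_jn_i)$. Then $\delta^j$ has distribution $\nu_{\lambda_j}$ for $j<L$, and $\delta^L=x$.

From $\delta^j$ to $\delta^{j+1}$, the coordinates change independently, with probabilities that sum to at most $m/L$. The probability that some step changes two or more coordinates is therefore at most $L\cdot\frac12(m/L)^2\le\frac12$. Suppose that no step does so. Then either $d(x,\delta^0)\le E$, or the last $\delta^j$ with $d(x,\delta^j)>E$ is near $x$.

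Let $A_0$ be the set of words near $x$. For $0<j<L$, let $A_j$ consist of those that also have $d(x,\delta)>E$. We have shown that $\sum_{j<L}\nu_{\lambda_j}(A_j)\ge\frac12$. Now choose $j<L$ uniformly and draw $\delta$ from $\mu_{\lambda_j}$. By (14),

$$\Pr(\delta\text{ is near }x)\ge\frac{2^{-R}}{2L}\qquad\text{for every }x.\tag{15}$$

*Part III. A code generated by a small circuit.* Let $B=\lceil\log_2 2m\rceil$. Replace each probability $q=q(\lambda_jn_i)$ by a multiple of $2^{-B}$ in the interval

$$\Big[\big(1-\tfrac1{2m}\big)q,\ \big(1-\tfrac1{2m}\big)q+\tfrac1{2m}\Big].$$

Each word keeps at least the fraction $(1-\frac1{2m})^m\ge\frac12$ of its probability. The modified distribution can be generated from $\ell=\log_2L+mB$ uniform bits by a Boolean circuit $\Gamma$ with $O(LmB)$ gates. The circuit looks up $m$ thresholds and makes $m$ comparisons. By (15), its output is near any given $x$ with probability at least $\eta=2^{-R}/(4L)$.

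We reduce the number of input bits by pairwise independent sampling (Chor and Goldreich, 1989). Let

$$h=\lceil\log_2(2/\eta)\rceil\le R+2\log_2m+5,$$

and choose an affine map $F:\mathbb F_2^h\to\mathbb F_2^\ell$ uniformly. Its values are uniform and pairwise independent. For fixed $x$, the number of arguments $a$ for which $\Gamma(F(a))$ is near $x$ has mean at least 2 and variance less than its mean. By Chebyshev's inequality, it is zero with probability less than $\frac12$. With $m$ independent maps, the probability that all fail is less than $2^{-m}$. Some fixed choice $F_1,\dots,F_m$ therefore serves all $2^m$ vectors $x$.

Let a binary vector $y$ specify a map $F_j$, an argument $a$, and at most one coordinate of $\Gamma(F_j(a))$ to be changed. Unused bit patterns receive any default meaning. The resulting words $\delta(y)$ form an $E$-code, and the length of $y$ is

$$\lceil\log_2m\rceil+h+\lceil\log_2(m+1)\rceil\le R+4\log_2m+7.$$

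A circuit of $O(LmB+mh\ell)=O(m^3\log m)$ AND and NOT gates computes $\delta(y)$.

*Part IV. The MILP.* Introduce a continuous variable for each gate. A NOT gate with input $a$ and output $c$ is modelled by $c=1-a$. An AND gate with inputs $a,b$ is modelled by $0\le c\le a$, $\ c\le b$ and $c\ge a+b-1$. When $y$ is binary, these constraints force $\delta=\delta(y)$. Add (9b), (9c) and

$$z\le(N-1)\Delta+E+\sum_in_iv_i,\qquad v_i\le u_i-\Delta\delta_i,\qquad v_i\le w+(M-\Delta)\delta_i .$$

It is optimal to take $w=u_{\min}$, with $v_i=u_{\min}$ when $\delta_i=0$ and $v_i=u_i-\Delta$ when $\delta_i=1$. Hence (10) holds for the code $\{\delta(y)\}$. The error bound and sharpness follow as in Theorem 3. ∎
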